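\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Capacity Upper Bound\\ for Communication via Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the single-letter capacity upper bound of Kazemi, Duman, and G\"und\"uz for \emph{communication via sensing}. The channel has finite alphabets, deterministic state transitions, memoryless sensing, no feedback, and an average cost budget no smaller than the least mean cost of a cycle in its state graph. We first use Jensen's inequality to bound the mutual information by the expected metric of a walk. We then choose one price for the cost under which no cycle has positive weight, so that no walk is heavier than the heaviest path. The proof needs neither cycle frequencies nor a potential function, and it does not use irreducibility. For each strictly positive unit-memory test distribution, it bounds the $N$-letter capacity, at every $N$, by $N$ times the single-letter value plus an explicit constant. Finally, we evaluate the bound for a two-state channel with binary symmetric sensing noise, without a minimax theorem.
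\end{abstract}

\section{Introduction}
A device with no transmitter can still send a message by moving, provided that a receiver is tracking it. Kazemi, Duman, and G\"und\"uz \cite{KDG} named this \emph{communication via sensing} and modeled it as a walk on a directed graph, where each step has a cost and each visited state is observed in noise. Their main result bounds the capacity by an optimization over mixtures of the cycles of the graph. Their derivation reaches this formula by counting how often a long random walk goes around each cycle. Can the formula be proved without counting?

With noiseless sensing, the capacity itself is known. Shannon \cite{Shannon} found it in the absence of costs, and Justesen and H{\o}holdt \cite{JH} found it under an average cost constraint.

With noise, a standard tool is the dual bound of Tops{\o}e \cite{Topsoe} (see also \cite{CK}), which replaces the output law by a test distribution. Vontobel and Arnold \cite{VA} use Markov test distributions for channels with memory and constrained inputs. Thangaraj \cite{Thangaraj} expresses such bounds through cycle metrics by decomposing each walk into cycles and a path. The authors of \cite{KDG} extend this decomposition to include costs. They define limiting cycle frequencies and then compute the limits of the metric, the length, and the cost in terms of them. Since these frequencies need not converge, a complete version of that argument also passes to a subsequence.

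A second approach certifies dual bounds by a potential function. Huleihel \emph{et al.} \cite{HSPKS} do this through the Bellman equation, and Mohanan \cite{Mohanan} uses an edge-potential certificate for a runlength-constrained erasure channel. In the feedback setting, Varshney \cite[Theorem 1]{Varshney} shows that a potential and a cost multiplier satisfying a Bellman inequality give a bound with a constant remainder. To derive the formula of \cite{KDG} in this way, one must also prove that a multiplier and a potential attaining its value exist.

In this paper, we prove the bound of \cite{KDG}, in the same finite-alphabet model without feedback and for every budget that some cycle can meet, from three inequalities: \eqref{jensen}, \eqref{price}, and \eqref{path}. Each takes a few lines, is proved here, and involves no limit. The ideas behind them are classical. The first is the dual bound \cite{Topsoe,VA}, the second is linear programming duality for one constraint, and the third is the cycle-removal argument of shortest-path theory, which also underlies \cite{Karp} and the decomposition in \cite{Thangaraj}. Our contribution is to apply the multiplier \emph{before} looking at the walk. Every cycle can then be discarded, so none has to be counted and no potential has to be built. Section II fixes the model, Section III contains the proof, Section IV treats the two-state example of \cite{KDG}, and Section V concludes.

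\section{System Model}
The state, action, and output alphabets $\mathcal S$, $\mathcal X$, and $\mathcal Y$ are finite, and the initial state $S_0=s_0$ is fixed. At time $n$, the transmitter takes an action $X_n$ and pays $\kappa(X_n|S_{n-1})\in\mathbb R$. The pair $(S_{n-1},X_n)$ determines the next state $S_n$. There is no feedback and sensing is memoryless: given $X^N$, the outputs $Y_1,\dots,Y_N$ are independent, and $Y_n$ has law $W(\cdot|S_n)$.

An input distribution is \emph{feasible} for the budget $\Gamma$ if $\E\sum_{n=1}^N\kappa(X_n|S_{n-1})\le N\Gamma$. Let $C_N$ be the maximum of $I(X^N;Y^N)$ over feasible inputs, with $C_N=0$ if there are none, and let
\begin{equation}
C:=\limsup_{N\to\infty}C_N/N .
\end{equation}
By Fano's inequality, codes that meet the budget cannot achieve a rate above $C$.

The \emph{state graph} has an edge $(s,s')$ whenever some action leads from $s$ to $s'$, and $k(s,s')$ is the least cost of such an action. Thus $S_0,\dots,S_N$ is a walk on this graph, and every feasible input satisfies
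\begin{equation}
\E\sum_{n=1}^N\big(k(S_{n-1},S_n)-\Gamma\big)\le0. \label{cost}
\end{equation}
A \emph{path} is a walk, possibly of length zero, that repeats no state. A \emph{cycle} is a walk of positive length that returns to its first state and has no other repetition. We list the cycles as $c_1,\dots,c_{N_c}$. For a function $f$ on the edges, $\bar f(c_i)$ denotes its mean over the edges of $c_i$. Unless stated otherwise, we assume that $\Gamma\ge\Gamma_{\min}:=\min_i\bar k(c_i)$.

\section{Upper Bound on the Capacity}
We first define the single-letter quantity, and then prove that it bounds the capacity.

\subsection{Problem Formulation}
Let $\mathcal Q$ be the set of unit-memory test distributions, that is, of transition matrices $q(z|y)$ on $\mathcal Y$. As in \cite{KDG}, each $q\in\mathcal Q$ gives the edge $(s,s')$ the nonnegative metric
\begin{equation}
m_q(s,s'):=\sum_{y,z\in\mathcal Y}W(y|s)W(z|s')\log\frac{W(z|s')}{q(z|y)}. \label{metric}
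\end{equation}
The metric may be infinite if $q$ has zeros, and we use $0\cdot\infty=0$. Define
\begin{equation}
\begin{split}
U(q):=\max_{\mu_i\ge0}\ &\sum_i\mu_i\,\bar m_q(c_i)\\
\text{s.t. }\ &\sum_i\mu_i=1,\quad \sum_i\mu_i\,\bar k(c_i)\le\Gamma .
\end{split}\label{LP}
\end{equation}
The main result of \cite[Eq.~(18)]{KDG} is that $C\le\min_{q\in\mathcal Q}U(q)$. To prove it, fix a strictly positive $q$ and write $m=m_q$ and $U=U(q)$. Zeros in $q$ are handled at the end.

\subsection{$N$-Letter Capacity Upper Bound}
Let $Y_0$ have law $W(\cdot|s_0)$ and be independent of $(X^N,Y^N)$. Conditioning on $X^N$ shows that, for $1\le n\le N$,
\[
\E\,m(S_{n-1},S_n)=\E\log\frac{W(Y_n|S_n)}{q(Y_n|Y_{n-1})}.
\]
Also, $I(X^N;Y^N)=\E\log\big[\prod_nW(Y_n|S_n)/p_{Y^N}(Y^N)\big]$. Subtracting and applying Jensen's inequality gives
\begin{align}
&I(X^N;Y^N)-\E\sum_{n=1}^Nm(S_{n-1},S_n)\nonumber\\
&\qquad\le\log\E\,\frac{\prod_{n=1}^Nq(Y_n|Y_{n-1})}{p_{Y^N}(Y^N)}\le0, \label{jensen}
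\end{align}
because for each value of $Y_0$ the numerator is a probability distribution on $\mathcal Y^N$.

\subsection{Single-Letter Capacity Upper Bound}
We first choose a price for the cost. Put $\alpha_i:=\bar k(c_i)-\Gamma$ and $\beta_i:=\bar m(c_i)-U$. By \eqref{LP}, after normalization, any nonnegative coefficients with $\sum_i\nu_i\alpha_i\le0$ also satisfy $\sum_i\nu_i\beta_i\le0$. Let
\begin{equation}
\lambda:=\max\big(\{0\}\cup\{\beta_j/\alpha_j:\alpha_j>0\}\big). \label{lambda}
\end{equation}
We claim that
\begin{equation}
\beta_i-\lambda\alpha_i\le0\quad\text{for every cycle }c_i. \label{price}
\end{equation}
If $\alpha_i>0$, this follows from \eqref{lambda}. If $\alpha_i\le0$ and $\lambda=0$, take the coefficient $1$ on $c_i$ alone. Otherwise $\alpha_i\le0$ and $\lambda=\beta_j/\alpha_j$ with $\alpha_j>0$; take the coefficients $1$ on $c_i$ and $-\alpha_i/\alpha_j$ on $c_j$.

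Now give each edge the weight
\begin{equation}
w:=m-U-\lambda(k-\Gamma), \label{weight}
\end{equation}
and let $B\ge0$ be the largest total weight of the finitely many paths that start at $s_0$. By \eqref{price}, no cycle has positive weight. If a walk from $s_0$ is not a path, its first repeated state closes a cycle. Cutting out that cycle leaves a shorter walk from $s_0$ that is at least as heavy. By induction on the length, every walk from $s_0$ satisfies
\begin{equation}
\sum_{n=1}^Nw(s_{n-1},s_n)\le B. \label{path}
\end{equation}

Since $m=U+\lambda(k-\Gamma)+w$ and $\lambda\ge0$, inequalities \eqref{jensen}, \eqref{cost}, and \eqref{path} give, for every feasible input,
\begin{equation}
I(X^N;Y^N)\le\E\sum_{n=1}^Nm(S_{n-1},S_n)\le NU+B. \label{final}
\end{equation}
Hence $C\le U(q)$ for every strictly positive $q$.

For an arbitrary $q\in\mathcal Q$, apply this to $q_\epsilon=(1-\epsilon)q+\epsilon/|\mathcal Y|$. By \eqref{metric}, $U(q_\epsilon)\le U(q)-\log(1-\epsilon)$, and $\epsilon\to0$ gives $C\le U(q)$. The minimum over $q$ is attained because $U(\cdot)$ is a supremum of lower semicontinuous functions on the compact set $\mathcal Q$. We have proved the following.

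\begin{theorem}\label{main}
In the model of Section II, for every $\Gamma\ge\Gamma_{\min}$,
\begin{equation}
C\le C_{UB}:=\min_{q\in\mathcal Q}U(q). \label{CUB}
\end{equation}
Moreover, for each strictly positive $q\in\mathcal Q$ and every $N\ge1$, we have $C_N\le NU(q)+B$, where the constant $B$ defined after \eqref{weight} does not depend on $N$.
\end{theorem}

Two boundary cases follow at once. Without a cost constraint, $\lambda=0$ and $U(q)$ is the largest mean metric of a cycle. If $\Gamma<\Gamma_{\min}$, the argument for \eqref{path}, applied to the weights $\Gamma_{\min}-k$, shows that every walk of length $N$ costs at least $N\Gamma_{\min}-O(1)$. No input is then feasible for large $N$, and $C=0$.

The derivation in \cite{KDG} also identifies $U(q)$ with the limit of the normalized $N$-letter bound, and we can recover this too. Let $V_N$ be the maximum of the middle term of \eqref{final} over feasible inputs. Suppose that the graph is strongly connected, $q$ is strictly positive, and $\Gamma>\Gamma_{\min}$. Take a distribution $\mu$ with $\sum_i\mu_i\bar k(c_i)<\Gamma$. With probability $\mu_i$, follow a fixed path to $c_i$ and then keep circling it, always using the cheapest actions. This input is feasible for large $N$, and its expected metric is $N\sum_i\mu_i\bar m(c_i)+O(1)$. Such $\mu$ are dense in the feasible set of \eqref{LP}, as mixing with a cheapest cycle shows. Together with \eqref{final}, this gives $V_N/N\to U(q)$. At $\Gamma=\Gamma_{\min}$, Theorem~\ref{main} still holds, but $V_N$ may be undefined. For example, no input is feasible if every edge costs at least $\Gamma_{\min}$ and every edge leaving $s_0$ costs more.

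\section{An Example: Binary Symmetric Channel}
The example of \cite{KDG} has two states and two cycles, $c_1=(s^1s^1)$ and $c_2=(s^1s^2s^1)$. The states $s^1$ and $s^2$ are sensed as $0$ and $1$, respectively, through a binary symmetric channel with crossover probability $p$. We first take $0<p<1$.

Give $c_1$ the coefficient $\mu$ and $c_2$ the coefficient $1-\mu$. The budget confines $\mu$ to a closed interval $M\subseteq[0,1]$. By \eqref{metric}, the objective in \eqref{LP} is
\[
L(\mu,q)=-H(p)-\sum_{y,z}r_{yz}\log q(z|y),
\]
where $H(\cdot)$ is the binary entropy function and
\begin{align*}
r_{00}&=\mu(1-p)^2+(1-\mu)p(1-p),\\
r_{11}&=\mu p^2+(1-\mu)p(1-p),\\
r_{01}=r_{10}&=\mu p(1-p)+\tfrac12(1-\mu)\big(p^2+(1-p)^2\big).
\end{align*}
By Gibbs' inequality, $L(\mu,\cdot)$ is minimized by $q_\mu(z|y)=r_{yz}/(r_{y0}+r_{y1})$, and the minimum is
\[
F(\mu)=-\sum_{y,z}r_{yz}\log r_{yz}-H\big(\mu p+\tfrac{1-\mu}2\big)-H(p).
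\]
This holds on an open interval containing $[0,1]$ on which the $r_{yz}$ stay positive. There $F$ is differentiable, and it is concave because it is a minimum of affine functions.

Let $\mu^*$ maximize $F$ on $M$. The affine function $L(\cdot,q_{\mu^*})$ lies above $F$ and touches it at $\mu^*$, so it is the tangent there. Since $F'(\mu^*)(\mu-\mu^*)\le0$ on $M$, we get $U(q_{\mu^*})=F(\mu^*)$. On the other hand, $U(q)\ge L(\mu^*,q)\ge F(\mu^*)$ for every $q$. Therefore $C_{UB}=F(\mu^*)$.

The same identity holds for $p\in\{0,1\}$. It is immediate if $M$ is a single point. Otherwise $\mu^*\in(0,1)$, because $F$ vanishes at $0$ and $1$ and is positive between them. The argument then applies on $(0,1)$ after dropping the entry of $r$ that is identically zero.

Finally, let $\mu_0$ maximize $F$ on $[0,1]$. By concavity, we may take $\mu^*$ to be the point of $M$ nearest to $\mu_0$. For $\bar k(c_1)\ne\bar k(c_2)$, put $\mu_{th}=\frac{\bar k(c_2)-\Gamma}{\bar k(c_2)-\bar k(c_1)}$. Then
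\begin{equation}
C_{UB}=\begin{cases}
F(\max\{\mu_0,\mu_{th}\}),&\bar k(c_1)<\bar k(c_2),\\
F(\min\{\mu_0,\mu_{th}\}),&\bar k(c_1)>\bar k(c_2),\\
F(\mu_0),&\bar k(c_1)=\bar k(c_2).
\end{cases}\label{BSC}
\end{equation}

Up to a sign misprint, the closed form in \cite[Eq.~(25)]{KDG} takes the larger of the values of $F$ at the two ends of $M$. It agrees with \eqref{BSC} when $\mu^*=\mu_{th}$, that is, while the budget is binding. For larger budgets the ends do not suffice. If $p=0$ and $M=[0,1]$, both ends give $0$, whereas $F(\mu_0)=\log\frac{1+\sqrt5}{2}$ is the noiseless capacity of this graph.

\section{Conclusions}
We reproved the capacity upper bound of \cite{KDG} for finite-alphabet communication via sensing without feedback, for all $\Gamma\ge\Gamma_{\min}$. Once the cost is priced by \eqref{lambda}, removing a cycle never makes a walk lighter, and the bound follows without any cycle frequencies. For strictly positive test distributions, the same argument gives a bound at every block length with a constant remainder. In the two-state example, a tangent line replaces the minimax theorem and gives a formula for all crossover probabilities and all $\Gamma\ge\Gamma_{\min}$.

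\end{document}
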